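# Deconvolution of distribution functions across a gap in the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a value $F_X(\xi)$ of a distribution function from a sample of $Y=X+\varepsilon$, where the independent noise $\varepsilon$ has a known distribution and both $X$ and $\varepsilon$ have known lower bounds. Kaiser obtained unbiased estimators for arbitrary such noise when the support of $X$ is a known increasing sequence. We determine how far this can be extended. Any known gap of the support directly to the right of $\xi$ permits an unbiased root-$n$ estimator. Consequently, a closed left-bounded support admits such estimators for all $\xi$ and all left-bounded noises if and only if it is well-ordered. Our main result is a lower bound on the width of the gap. Let $X\ge0$, let the gap be $(L,L+\sigma)$ with $L$ large, and put $\Delta=\sqrt{L/\log L}$. In the worst case over all non-negative noises of mean at most one, the minimax error for $F_X(L)$ lies, up to factors independent of $n$, between $n^{-\min\{1/2,\,C\sigma/\Delta\}}$ and $n^{-\min\{1/2,\,c\sigma/\Delta\}}$, with absolute constants $c,C>0$. The upper bound rests on a Beurling–Malliavin multiplier whose exponential type has the optimal order.

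## 1 Introduction

Suppose that a random variable $X$ can only be observed through
$$Y=X+\varepsilon,$$
where the noise $\varepsilon$ is independent of $X$ and has a known distribution. Given independent copies $Y_1,\dots,Y_n$ of $Y$, we want to estimate the distribution function (d.f.) $F_X$ at a point $\xi$.

The usual theory describes this problem through the decay of the characteristic function (c.f.) $\Phi_\varepsilon$ and the smoothness of the target [2–5]. For instance, Dattner, Goldenshluger and Juditsky [4] attain the rate $n^{-1/2}$ over suitable Sobolev classes if $|\Phi_\varepsilon(t)|\asymp|t|^{-\beta}$ with $\beta<1/2$. Recent work admits arbitrary targets [6, 7]. Under a local modulus of continuity and a tail condition, Mynbaev, Martins-Filho and Brown [7] derive polynomial rates for ordinary smooth noise and logarithmic rates for supersmooth noise, always assuming that $\Phi_\varepsilon$ has no zeros.

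A result of a different kind is due to Kaiser [1, §3.1]. If $X$ takes its values in a known sequence $\xi_0<\xi_1<\dots$ and $\varepsilon$ is right-lateral, i.e., bounded from below, then the convolution equation becomes a triangular system. Its solution yields an unbiased estimator for $F_X$, regardless of the decay and the zeros of $\Phi_\varepsilon$. The recursion passes through the support one point at a time. It cannot cross an accumulation point, let alone an interval.

We show that the only thing needed from the support, besides a lower bound, is a gap next to $\xi$. To be precise, let $\mathcal X(\xi,\sigma)$ be the class of all distributions on $[0,\infty)$ without mass in $(\xi,\xi+\sigma)$. For every right-lateral noise and every $\sigma>0$, we construct a bounded function $g$ with $\mathbb Eg(Y-\xi)=F_X(\xi)$ throughout this class. It follows that the increasing sequence in [1] may be replaced by any closed well-ordered set, and by no other closed left-bounded set.

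It is then natural to expect that a gap of a few times the mean of the noise gives an error of at most $Kn^{-1/2}$, with $K$ independent of the noise. This is false. Define
$$r_n(L,\sigma):=\sup_{\varepsilon\ge0,\ \mathbb E\varepsilon\le1}\ \inf_{\hat F}\ \sup_{\mu_X\in\mathcal X(L,\sigma)}\mathbb E|\hat F-F_X(L)|,\qquad \Delta:=\sqrt{\frac{L}{\log L}},$$
where the estimator $\hat F$ may depend on the distribution of the noise. We prove that there are absolute constants $c_0,C_0,L_0>0$ such that, for $L\ge L_0$, $\sigma>0$ and some $K=K(L,\sigma)$,
$$K^{-1}n^{-\min\{1/2,\ C_0\sigma/\Delta\}}\le r_n(L,\sigma)\le Kn^{-\min\{1/2,\ c_0\sigma/\Delta\}}\qquad(n\in\mathbb N).\tag{1}$$
Thus, the critical width grows like $\sqrt{L/\log L}$ with the distance $L$ between the gap and the lower bound of $X$. Below this width, the exponent of the rate is proportional to $\sigma/\Delta$, up to absolute factors. The least favourable noise depends on $n$. It has to, since each fixed noise admits the rate $n^{-1/2}$.

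Our upper bound requires a uniform version of the multiplier theorem of Beurling and Malliavin [8]. Energy estimates for the exponential type of a multiplier were developed by Koosis [9], normal family versions by Koosis and Pedersen [10], and effective multipliers for more restricted weights by Jin and Zhang [11] and Lissy [12]. We use the energy method as well. The additional step is a majorization by logarithmic capacity profiles, which lowers the type that the method delivers from $\sqrt L$ to $\sqrt{L/\log L}$. We are not aware of an earlier determination of this order, nor of earlier versions of the statistical results above.

After some preliminaries in §2, the estimators are constructed in §3 and the lower bound is proved in §4. The multiplier is built in Appendix A.

## 2 Notation and preliminaries

We write $\mu_X$ for the distribution of $X$, $\delta_{\{x\}}$ for the Dirac measure and $\|\cdot\|_{TV}$ for the total variation norm. Complex numbers are written $z=t+iy$, the upper half-plane is $\mathbb H$, and $\hat f(z):=\int f(x)e^{-izx}dx$. The letters $c,C$ denote positive absolute constants. The letter $K$ denotes constants that depend only on $L$, $\sigma$ and the parameter $R$ introduced below. We assume that $L\ge L_0$, for a sufficiently large absolute $L_0$, except in Corollaries 3.1.1 and 3.1.2.

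Let $p_z(s):=\pi^{-1}y/((t-s)^2+y^2)$ be the Poisson kernel of $\mathbb H$. We put $\mathsf Pf(z):=\int p_{t+i|y|}(s)f(s)\,ds$ for $y\ne0$, and $\mathsf Pf:=f$ on $\mathbb R$. The following known facts will be used.

* **Hardy spaces** [13, Ch. II]. A bounded analytic function $f\not\equiv0$ on $\mathbb H$ is the Poisson integral of its boundary values, and $\log|f|\le\mathsf P\log|f|$. If $\lambda\ge0$ and $\int\lambda(t)(1+t^2)^{-1}dt<\infty$, there is an analytic function $O$ on $\mathbb H$ with $|O|=e^{-\mathsf P\lambda}$. Its boundary values have modulus $e^{-\lambda}$ almost everywhere.
* **Ohsawa–Takegoshi theorem** [14], in dimension one. If $v$ is subharmonic on $\mathbb C$ and $v(0)>-\infty$, there is an entire function $f$ with $f(0)=1$ and
$$\int_{\mathbb C}|f|^2e^{-2v}(1+|z|^2)^{-2}\,dt\,dy\le Ce^{-2v(0)}.\tag{2}$$
* **Two-point bound** [15, Ch. 2]. If two targets have values $F_X(\xi)$ that differ by $D$, and the corresponding measures $\mu_Y$ differ by $\kappa$ in $\|\cdot\|_{TV}$, then every estimator has mean absolute error at least $\frac D2(1-\frac{n\kappa}2)$ under one of them.

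We also need the cut-off functions of Ehrenpreis. For $\ell>0$ and an integer $m\ge4$, let $\chi_{\ell,m}$ be the convolution of $\mathbb 1_{[-2\ell,2\ell]}$ with $m$ uniform densities on $[-\ell/m,\ell/m]$. This function takes values in $[0,1]$, equals one on $[-\ell,\ell]$ and vanishes outside $[-3\ell,3\ell]$. Moreover, $\|\chi_{\ell,m}'\|_1\le2$ and
$$|\hat\chi_{\ell,m}(z)|\le4\ell e^{3\ell|y|}\min\Big\{1,\Big(\frac m{\ell|t|}\Big)^m\Big\}.\tag{3}$$

Finally, for $R\ge1$, let $R_j:=2^jR$, $I_0:=[-R,R]$ and $I_j:=\{R_{j-1}<|t|\le R_j\}$ for $j\ge1$. By $I_j^*$ we mean the union of all $I_i$ with $|i-j|\le1$. On $I_j^*$, the quantity $R^2+t^2$ is comparable to $R_j^2$.

## 3 Deconvolution across a gap

The noise enters our upper bounds through a single integral.

**Assumption 3.1.** For some $R\ge1$, the function $\lambda:=-\log|\Phi_\varepsilon|$ satisfies $\int\lambda(t)(R^2+t^2)^{-1}dt\le\pi$.

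If $\varepsilon\ge0$, then $\Phi_\varepsilon$ is bounded and analytic on $\mathbb H$, so that
$$\frac1\pi\int\frac{\lambda(t)}{1+t^2}\,dt\le-\log\Phi_\varepsilon(i)=-\log\mathbb Ee^{-\varepsilon}<\infty.\tag{4}$$
By Jensen's inequality, the assumption therefore holds with $R=1$ if also $\mathbb E\varepsilon\le1$. By dominated convergence, it holds for some $R$ whenever the integral in (4) is finite. This covers every right-lateral noise, because a shift does not change $|\Phi_\varepsilon|$.

### 3.1 An unbiased estimator

We first estimate exponential functions. Put $u:=\mathsf P\lambda$.

**Lemma 3.1.** *Under Assumption 3.1, there are functions $e_z(x)$, jointly continuous in $(z,x)\in\mathbb H\times\mathbb R$, with $\|e_z\|_\infty\le e^{u(z)+Ly}$ and*
$$\mathbb Ee_z(x+\varepsilon)=e^{izx}\qquad(x\ge-L).$$

*Proof.* Choose $O$ analytic with $|O|=e^{-u}$. Then $|O/\Phi_\varepsilon|=1$ almost everywhere on $\mathbb R$. Define
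$$e_z(x):=\frac{e^{-izL}}{O(z)}\int p_z(s)\frac{O(s)}{\Phi_\varepsilon(s)}e^{is(x+L)}ds.$$
Continuity and the bound are clear. Substituting $x+\varepsilon$ and taking expectations cancels $\Phi_\varepsilon(s)$. For $x\ge-L$, the remaining integral is the Poisson integral of the bounded analytic function $O(z)e^{iz(x+L)}$. ∎

Next, we locate a curve above which these functions are of moderate size. The proof contains a weak-type estimate for Poisson integrals, of a kind known from [16].

**Lemma 3.2.** *Under Assumption 3.1, there is an $L$-Lipschitz function $\omega:\mathbb R\to[1,\infty)$ such that, with an absolute constant $C_1$,*
$$\int\frac{\omega(t)}{R^2+t^2}\,dt\le C_1,\tag{5}$$
$$u(t+iy)\le2Ly\qquad(y\ge\omega(t)/L).\tag{6}$$

*Proof.* Let
$$V(t,y):=\frac1\pi\int\frac{\lambda(s)\,ds}{(|t-s|+y)^2},\qquad\gamma(t):=\inf\{y>0:V(t,y)\le L\}.$$
Then $V\le u/y\le2V$, and $V$ decreases to zero as $y\to\infty$. Since $V(t',y+|t-t'|)\le V(t,y)$, the function $\gamma$ is 1-Lipschitz. Hence $\omega:=1+L\gamma$ is $L$-Lipschitz and satisfies (6).

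Fix $j$ and let $u_j:=\mathsf P(\lambda\mathbb 1_{I_j^*})$. For $t\in I_j$ and $s\notin I_j^*$, we have $(t-s)^2\ge c(R^2+s^2)$. These $s$ thus contribute at most $C\le L/2$ to $V(t,y)$. Consequently, $u_j(t+iy)>Ly/2$ whenever $t\in I_j$ and $0<y<\gamma(t)$.

Let $N(y)$ be the Lebesgue measure of $\{t:u_j(t+iy)>Ly/2\}$. It is non-increasing, because $u_j/y$ is non-increasing in $y$. Also let
$$A(y):=\int\min\{u_j(t+iy),Ly/2\}\,dt\le\int_{I_j^*}\lambda.$$
The semigroup property of the Poisson kernel and Jensen's inequality give $\int\min\{u_j(t+2iy),Ly/2\}\,dt\ge A(y)$. Therefore $A(2y)-A(y)\ge\frac{Ly}2N(2y)$. Summing over dyadic $y$, we obtain
$$\int_{I_j}\gamma\le\int_0^\infty N(y)\,dy\le\sum_{l\in\mathbb Z}2^lN(2^l)\le\frac4L\int_{I_j^*}\lambda.$$
Multiplication by $L/R_j^2$ and summation over $j$ yield (5). ∎

The third ingredient is proved in Appendix A.

**Lemma 3.3 (multiplier).** *There is an absolute constant $C_2$ with the following property. Let $\omega\ge1$ be $L$-Lipschitz and satisfy (5), and let $0<\theta\le4$. Then there is an entire function $G$ with $G(0)=1$ and*
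$$|G(z)|\le K(1+|z|)^{-2}e^{C_2\theta\Delta|y|}\times\begin{cases}e^{-\theta\omega(t)},&\text{if }|y|\le\omega(t)/L,\\1,&\text{otherwise,}\end{cases}$$
*where $K$ depends only on $L$, $R$ and $\theta$.*

This lemma provides a smoothed step function that is adapted to the noise. Let $0<\sigma\le8C_2\Delta$, so that $\sigma\le L$, and put $\theta:=\sigma/(2C_2\Delta)$. By the Paley–Wiener theorem, $e^{-iz\sigma/2}G(z)=\hat\phi(z)$ for a continuous complex function $\phi$ that is supported in $[0,\sigma]$ and has integral one. The function $h:=\mathbb 1_{[-2L,0]}*\phi$ then satisfies
$$h=1\text{ on }[-L,0],\qquad h=0\text{ on }[\sigma,\infty),\tag{7}$$
$$|\hat h(z)|\le K(1+|z|)^{-2}e^{\sigma y-\theta\omega(t)}\qquad(0\le y\le\omega(t)/L).\tag{8}$$

**Theorem 3.1 (wide gaps).** *Let Assumption 3.1 hold, and let $L\ge L_0$ and $\sigma\ge8C_2\Delta$. Then there is a continuous function $g:\mathbb R\to\mathbb R$, bounded by a constant that depends only on $L$ and $R$, such that*
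$$\mathbb Eg(x+\varepsilon)=\begin{cases}1,&\text{if }-L\le x\le0,\\0,&\text{if }x\ge\sigma.\end{cases}\tag{9}$$

In particular, if $0\le\xi\le L$ and $\mu_X\in\mathcal X(\xi,\sigma)$, then $n^{-1}\sum_{i=1}^ng(Y_i-\xi)$ is unbiased for $F_X(\xi)$, with variance at most $\|g\|_\infty^2/n$.

*Proof of Theorem 3.1.* We may assume that $\sigma=8C_2\Delta$, i.e., $\theta=4$. Let $\mathcal C$ be the curve $t\mapsto t+i\omega(t)/L$, on which $|dz|\le\sqrt2\,dt$, and define
$$g:=\Re\,\frac1{2\pi}\int_{\mathcal C}\hat h(z)e_z\,dz.$$
On $\mathcal C$, Lemma 3.1 and (6) give $\|e_z\|_\infty\le e^{3\omega(t)}$, whereas (8) gives $|\hat h(z)|\le K(1+|z|)^{-2}e^{-3\omega(t)}$. Thus $g$ is continuous and bounded by $K$. For $x\ge-L$, Fubini's theorem shows that
$$\mathbb Eg(x+\varepsilon)=\Re\,\frac1{2\pi}\int_{\mathcal C}\hat h(z)e^{izx}dz.$$
By (8), the integrand is at most $K(1+|z|)^{-2}$ in modulus between $\mathbb R$ and $\mathcal C$. We may therefore move the path to $\mathbb R$. The result is $\Re h(x)$, and (7) completes the proof. ∎

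For a fixed noise, a change of scale removes the restriction on the width.

**Corollary 3.1.1 (arbitrary gaps).** *Let $\varepsilon$ be right-lateral or, more generally, let $\int\log|\Phi_\varepsilon(t)|(1+t^2)^{-1}dt>-\infty$. Then, for all $L,\sigma>0$, some bounded continuous function $g$ satisfies (9).*

*Proof.* For each $a>0$, the noise $\varepsilon/a$ satisfies Assumption 3.1 with some $R$. If $a$ is small, then $L/a\ge L_0$ and $\sigma/a\ge8C_2\sqrt{(L/a)/\log(L/a)}$. Apply Theorem 3.1 to $\varepsilon/a$, $L/a$ and $\sigma/a$, and rescale. ∎

Some condition on the noise is indispensable. For normal noise and bounded $g$, the left hand side of (9) is analytic in $x$, so that (9) is impossible. We can now describe the admissible supports.

**Corollary 3.1.2 (well-ordered supports).** *For a non-empty closed set $S\subset\mathbb R$ that is bounded from below, the following are equivalent.*

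1. *$S$ is well-ordered, i.e., it contains no infinite strictly decreasing sequence.*
2. *For every right-lateral noise and every $\xi\in\mathbb R$, there is a bounded continuous function $g$ with $\mathbb Eg(Y)=F_X(\xi)$ whenever $\mu_X(S)=1$.*
3. *There is an absolutely continuous noise under which, for every $\xi\in\mathbb R$, the minimax mean absolute error for $F_X(\xi)$ over $\{\mu_X:\mu_X(S)=1\}$ tends to zero.*

The closure of an increasing sequence is well-ordered, so the supports of [1, §3.1] are included. So is, for example, $\mathbb N\cup\{k-2^{-j}:j,k\in\mathbb N\}$, which has infinitely many accumulation points.

*Proof of Corollary 3.1.2.* Assume 1 and shift $S$ so that $\min S=0$. For $\xi<0$, take $g=0$. For $\xi\ge0$, the set $S\cap(\xi,\infty)$ is empty or has a least element. Hence $S$ misses some interval $(\xi,\xi+\sigma)$, and Corollary 3.1.1 yields 2. Exponential noise shows that 2 implies 3.

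If 1 fails, there are points $x_k\in S$ that strictly decrease to some $\xi\in S$. The targets $\delta_{\{x_k\}}$ and $\delta_{\{\xi\}}$ have $F_X(\xi)=0$ and $F_X(\xi)=1$, respectively. For absolutely continuous noise, $\|\mu_{x_k+\varepsilon}-\mu_{\xi+\varepsilon}\|_{TV}\to0$. By the two-point bound, the minimax error is at least $1/2$ for each $n$, so 3 fails. ∎

### 3.2 Narrow gaps

If the gap is narrower than in Theorem 3.1, we retain uniformity in the noise by discarding the frequencies at which $\omega$ is large.

**Theorem 3.2 (narrow gaps).** *Let Assumption 3.1 hold, and let $L\ge L_0$ and $0<\sigma<8C_2\Delta$. Then some estimator satisfies $\mathbb E|\hat F-F_X(L)|\le Kn^{-c_0\sigma/\Delta}$ for all $\mu_X\in\mathcal X(L,\sigma)$, where $c_0>0$ is absolute.*

*Proof.* Fix an integer $m\ge4$, and put $\chi:=\chi_{L,m}$, $y_m:=m/L$ and $A:=e^8$. For $t$ with $\omega(t)\le m$, define
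$$\tilde e_t:=\frac1{2\pi}\int_{|s|\le Ay_m}\hat\chi(s+iy_m)\,e_{t+s+iy_m}\,ds.$$
In the range of integration, $\omega(t+s)\le(A+1)m$. Since $y\,u(t+iy)$ is non-decreasing in $y$, (6) implies that
$$u(t+s+iy_m)\le(A+1)\,u(t+s+i(A+1)y_m)\le2(A+1)^2m.$$
Together with (3), this gives $\|\tilde e_t\|_\infty\le e^{C_3m}$, with an absolute constant $C_3\ge4$.

By Fourier inversion, $\chi(x)e^{itx}=\frac1{2\pi}\int_{\mathbb R}\hat\chi(s+iy_m)e^{i(t+s+iy_m)x}ds$. Hence, for $x\ge-L$,
$$|\mathbb E\tilde e_t(x+\varepsilon)-\chi(x)e^{itx}|\le\frac{4L}{\pi}e^{4m}\int_{Ay_m}^\infty\Big(\frac{y_m}s\Big)^mds\le Ce^{-4m}.$$
Now let $g_m:=\Re\frac1{2\pi}\int_{\{\omega\le m\}}\hat h(t)\tilde e_t\,dt$, so that $\|g_m\|_\infty\le Ke^{C_3m}$. By (8), the integral of $|\hat h|$ over $\{\omega>m\}$ is at most $Ke^{-\theta m}$. As $\theta<4$ and $\chi h=h$ on $[-L,\infty)$, we conclude that
$$|\mathbb Eg_m(x+\varepsilon)-\Re h(x)|\le Ke^{-\theta m}\qquad(x\ge-L).$$
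The estimator $n^{-1}\sum_ig_m(Y_i-L)$ thus has error at most $K(e^{-\theta m}+e^{C_3m}n^{-1/2})$. For $m:=4+\lfloor(\log n)/(4C_3)\rfloor$, this is at most $Kn^{-\theta/(4C_3)}$. ∎

## 4 A lower bound for the width of the gap

We now construct a noise of small mean whose c.f. is exponentially small on many short intervals. We then place a step of the target into these frequency bands, up to an exponentially small error.

### 4.1 A lattice noise with a zero of high order

The difficulty is to combine a zero of high order with non-negative weights and a small mean. Related extremal problems for polynomials with restricted coefficients are treated in [17].

**Lemma 4.1.** *For $0<\eta\le1$ and every integer $k\ge k_0(\eta)$, there is an integer-valued random variable $Z$ with $0\le Z\le13k/\eta$, $\mathbb EZ\le133\eta k$ and*
$$|\Phi_Z(\pi+s)|\le e^{-k}\qquad(|s|\le\eta/100).$$

*Proof.* Put $b:=6\eta$ and $N:=6/\eta$. Let $A$ have the arcsine distribution on $[0,N]$, and let $V$ be independent and uniform on $[0,b]$. Define $\varrho:=(1-\eta)\mu_{A+V}+\eta\mu_V$. The density of $A+V$ is at most
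$$b^{-1}\,\mathbb P(A\le b)=\frac2{\pi b}\arcsin\eta\le\frac16.$$
Hence $\varrho$ has a density bounded by $1/3$, and it is concentrated on $[0,12/\eta]$.

Consider the potential $U(x):=\int\log|x-s|\,\varrho(ds)$. The potential of the arcsine distribution is at least $\log(N/4)$ everywhere, and it equals $\log(N/4)+2\operatorname{arsinh}\sqrt{x/N}$ at $-x\le0$. Therefore
$$U(0)\le(1-\eta)\log\frac N4+2\eta+\eta\log b,\qquad U(x)\ge(1-\eta)\log\frac N4+\eta\log(21b)\quad(x\ge22b).$$
In particular,
$$U(x)-U(0)\ge\eta\qquad(x\ge132\eta).\tag{10}$$

For $0\le j\le k$, let $x_j\ge0$ be minimal with $\varrho([0,x_j])=j/k$. Let $m_j$ be the least integer that is at least $kx_j$ and has the parity of $j$. Since $x_{j+1}-x_j\ge3/k$, we have $0=m_0<m_1<\dots<m_k\le13k/\eta$ for $k\ge2$. Define $Z$ by
$$\mathbb P(Z=m_j):=\frac{a_j}{a_0+\dots+a_k},\qquad a_j:=\prod_{i\ne j}|m_j-m_i|^{-1}.$$
Because of the parities, $\sum_ja_je^{i(\pi+s)m_j}$ is, up to sign, the divided difference of $x\mapsto e^{isx}$ at $m_0,\dots,m_k$. By the Hermite–Genocchi formula, its modulus is at most $|s|^k/k!$. Thus, for $|s|\le\eta/100$,
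$$|\Phi_Z(\pi+s)|\le\frac{|s|^k}{k!\,a_0}\le\Big(\frac{13e|s|}\eta\Big)^k\le e^{-k}.$$

It remains to bound the mean. As $k\to\infty$, uniformly in $j$,
$$\frac1k\sum_{i\ne j}\log\Big|\frac{m_j}k-\frac{m_i}k\Big|-U\Big(\frac{m_j}k\Big)\to0.$$
Indeed, if $\log|x|$ is replaced by $\log\max\{|x|,\tau\}$ in both terms, this follows from equicontinuity and the weak convergence of the empirical distribution of the points $m_i/k$ to $\varrho$. The replacement changes each of the two terms by at most $2\tau$, since the points are $1/k$-separated and the density of $\varrho$ is at most one. Now let $\tau\to0$.

By (10), for large $k$ we obtain $a_j\le a_0e^{-\eta k/2}$ whenever $m_j\ge132\eta k$. Hence
$$\mathbb EZ\le132\eta k+\frac{13k}\eta(k+1)e^{-\eta k/2}\le133\eta k$$
for large $k$. ∎

### 4.2 A flat trigonometric polynomial

The next lemma is an instance of superoscillation [18]. A function is made almost constant on an interval by using only frequencies from prescribed bands.

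**Lemma 4.2.** *Let $\Lambda\ge1$ and $0<w\le1/4$, let $J\ge\Lambda$ and $q\ge1$ be integers, and put $\tau_j:=\sqrt{\Lambda^2+(j-1/2)^2}$. There is a finite real sum $\Psi(x)=\sum_\beta c_\beta\cos(\alpha_\beta x)$ with $\Psi(0)=1$, in which each $\alpha_\beta\in(0,2J]$ lies within $w$ of one of $\tau_1,\dots,\tau_J$, and such that*
$$B:=\sum_\beta|c_\beta|\le Jq\Big(\frac{Ce^{4\pi\Lambda}}w\Big)^q,\qquad\int_0^{q/8}|\Psi'(x)|\,dx\le Be^{-2Jq}.$$

*Proof.* Put $s_i:=\frac12+\frac{iw}q\in[\frac12,\frac34]$. Let $\beta$ range over the $d:=Jq$ distinct numbers $j-s_i$, for $1\le j\le J$ and $1\le i\le q$. Define
$$\alpha_\beta:=\sqrt{\Lambda^2+\beta^2},\qquad c_\beta:=\prod_{\beta'\ne\beta}\frac{\Lambda^2+\beta'^2}{\beta'^2-\beta^2}=\prod_{\beta'\ne\beta}\frac{1+\Lambda^2/\beta'^2}{1-\beta^2/\beta'^2}.$$
The frequencies have the stated location. The $c_\beta$ are the Lagrange weights for extrapolation from the nodes $\alpha_\beta^2$ to zero. Thus $\Psi(0)=1$, and the derivatives of $\Psi$ of orders $1,\dots,2d-1$ vanish at the origin. Since $|\Psi^{(2d)}|\le B(2J)^{2d}$, Taylor's formula gives
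$$\int_0^{q/8}|\Psi'|\le B\frac{(d/4)^{2d}}{(2d)!}\le B\Big(\frac e8\Big)^{2d}\le Be^{-2d}.$$

We turn to the size of $c_\beta$. As $j-s_i\ge j/4$, the product of the numerators in the last expression for $c_\beta$ is at most $\prod_{j\ge1}(1+16\Lambda^2/j^2)^q\le e^{4\pi\Lambda q}$. For the denominators, let $s\in[\frac12,\frac34]$ and $\frac14\le x\le J$. Euler's product and the reflection formula give
$$\prod_{j=1}^J\Big|1-\frac{x^2}{(j-s)^2}\Big|\ge\prod_{j=1}^\infty\Big|1-\frac{x^2}{(j-s)^2}\Big|=\frac{\Gamma(1-s)^2\,\Gamma(s+x)}{\pi\,\Gamma(1-s+x)}|\sin\pi(s+x)|\ge c|\sin\pi(s+x)|.$$
Here the added factors lie in $(0,1)$, and the last step uses $s+x\ge1-s+x\ge\frac12$.

Fix $\beta=j-s_i$. For $s=s_{i'}$ with $i'\ne i$ and $x=\beta$, the right hand side is at least $cw|i-i'|/q$. For $s=s_i$, we divide by the factor that vanishes at $\beta$ and let $x\to\beta$. This shows that the product of the other factors is at least $c\beta\ge c/4$. Altogether,
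$$\prod_{\beta'\ne\beta}\Big|1-\frac{\beta^2}{\beta'^2}\Big|\ge c^q\Big(\frac wq\Big)^{q-1}(i-1)!\,(q-i)!.$$
Since $(i-1)!\,(q-i)!\ge2^{1-q}(q-1)!$, this is at least $(cw)^q$ with a new constant $c$. The bound for $B$ follows. ∎

### 4.3 The minimax rate

**Theorem 4.1 (lower bound).** *There is an absolute constant $C_0\ge1$ with the following property. Let $L\ge L_0$ and $0<\sigma\le\Delta$. For every sufficiently large $n$, there are a finitely supported noise $\varepsilon\ge0$ with $\mathbb E\varepsilon\le1$ and two distributions in $\mathcal X(L,\sigma)$, both concentrated on $[0,2L]$, such that every estimator satisfies*
$$\mathbb E|\hat F-F_X(L)|\ge n^{-C_0\sigma/\Delta}$$
*under one of them.*

*Proof.* With a small absolute constant $c_1$, put
$$\Lambda:=\log L,\qquad w:=\frac{c_1}\Delta,\qquad J:=\Big\lceil\max\Big\{\Lambda,\frac{Lw}\sigma\Big\}\Big\rceil,\qquad\eta_j:=\frac{200\pi w}{\tau_j}\le1,$$
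where $\tau_j$ is as in Lemma 4.2. These quantities do not depend on $n$. Further, let
$$k:=\lceil2\log n\rceil,\qquad T:=\frac{3ek}{Lw},\qquad q:=\lceil8T\sigma\rceil.$$
Notice that $2Jq\ge16LwT\ge k$.

*The noise.* For large $n$, Lemma 4.1 provides independent variables $Z_1,\dots,Z_J$ with parameters $(\eta_j,k)$. Define
$$\varepsilon:=\sum_{j=1}^J\frac{\pi Z_j}{\tau_jT}.$$
Then $0\le\varepsilon\le JL$. Since $\sum_j\tau_j^{-2}\le\pi/(2\Lambda)$, we have
$$\mathbb E\varepsilon\le C\frac{wk}{T\Lambda}\le C\frac{Lw^2}\Lambda=Cc_1^2\le1$$
for a suitable choice of $c_1$. Moreover, the $j$-th factor of $\Phi_\varepsilon$ shows that
$$|\Phi_\varepsilon(\pm t)|\le e^{-k}\qquad(|t-\tau_jT|\le2wT,\ 1\le j\le J).\tag{11}$$

*A hidden step.* Take $\Psi$ from Lemma 4.2, and let $\chi:=\chi_{L/3,k}$ and $Q(x):=\chi(x)\Psi(Tx)$. Then
$$\hat Q(t)=\frac12\sum_\beta c_\beta\big(\hat\chi(t-\alpha_\beta T)+\hat\chi(t+\alpha_\beta T)\big).$$
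Using (11) for $|s|\le wT$ and (3) for $|s|>wT$, we get
$$|\hat\chi(s)\Phi_\varepsilon(s\pm\alpha_\beta T)|\le2Le^{-k}\min\{1,(wT/|s|)^k\}.$$
Consequently, $\int|t\hat Q(t)\Phi_\varepsilon(t)|\,dt\le KBk^2e^{-k}$. By Fourier inversion, this also bounds $\|Q'*\mu_\varepsilon\|_\infty$. Since $Q'*\mu_\varepsilon$ vanishes outside $[-L,L+JL]$, we arrive at
$$\|Q'*\mu_\varepsilon\|_1\le KBk^2e^{-k}.$$
On the other hand, $\chi=1$ on $[0,\sigma]$ and $T\sigma\le q/8$, so that $\int_0^\sigma|Q'|\le Be^{-k}$.

Let $\nu$ be the signed measure obtained from $Q'(x)\,dx$ by moving its mass in $(0,\sigma)$ to the point $\sigma$. It is concentrated on $[-L,0]\cup[\sigma,L]$, with $\nu(\mathbb R)=0$ and $\nu([-L,0])=Q(0)=1$. Furthermore,
$$\|\nu\|_{TV}\le M:=B(2+4JTL),\qquad\|\nu*\mu_\varepsilon\|_{TV}\le KBk^2e^{-k}.$$

*The two targets.* With the Jordan decomposition $\nu=\nu^+-\nu^-$, consider the probability measures
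$$M^{-1}\nu^\pm+\big(1-M^{-1}\nu^+(\mathbb R)\big)\delta_{\{0\}},$$
and shift them by $L$. Both belong to $\mathcal X(L,\sigma)$ and are concentrated on $[0,2L]$. Their d.fs. differ by $1/M$ at $L$. Their convolutions with $\mu_\varepsilon$ differ in total variation by at most $Kk^2e^{-k}$, which is less than $1/n$ for large $n$. The two-point bound thus gives an error of at least $1/(4M)$.

Finally, $\log(1/w)\le C\Lambda$ and $T\Lambda=3ek/(c_1\Delta)$. For fixed $L$ and $\sigma$, Lemma 4.2 therefore yields
$$\log(4M)\le Cq\Lambda+O(\log k)\le C\frac\sigma\Delta\log n+O(\log\log n)\qquad(n\to\infty).$$
The assertion follows. ∎

**Corollary 4.1.1 (critical width).** *The bounds (1) hold for all $L\ge L_0$ and $\sigma>0$.*

*Proof.* By (4), every noise in the definition of $r_n$ satisfies Assumption 3.1 with $R=1$. The upper bound is hence a consequence of Theorems 3.1 and 3.2. The case $\varepsilon=0$, with targets on $\{0,L+\sigma\}$, is the estimation of a Bernoulli parameter and shows that $r_n(L,\sigma)\ge cn^{-1/2}$ for all $n$. This settles the lower bound for $\sigma>\Delta$, and for any finite set of values of $n$. Theorem 4.1 covers the remaining cases. ∎

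The lower bound also shows that Lemma 3.3 is sharp. Suppose that it held, for $R=1$ and $\theta=4$, with $\Delta$ replaced by a quantity that is $o(\Delta)$ as $L\to\infty$. The proof of Theorem 3.1 would then give $r_n(L,\sigma)\le Kn^{-1/2}$ for some $\sigma=o(\Delta)$, which contradicts Theorem 4.1 for large $L$.

## 5 Conclusion and future work

Under right-lateral noise, unbiased root-$n$ estimation of a d.f. does not require a discrete target. A known lower bound and a known gap next to the point of interest suffice, and among closed left-bounded supports this leads exactly to the well-ordered ones. Uniformity over non-negative noises of mean at most one requires a gap of order $\sqrt{L/\log L}$, and this order is attained.

Two matters are left open. We have not determined the exact exponent in (1), for which $c_0$ and $C_0$ are far apart. Also, in contrast to the finite formulae of [1], our estimator may use the values of $F_Y$ arbitrarily far to the right of $\xi$. It would be of interest to find the critical width for estimators that only use $F_Y$ on $(-\infty,\xi+\sigma]$.

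## Appendix A Construction of the multiplier

Let $\mathsf Hf(t):=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(s)}{t-s}ds$ be the Hilbert transform, and let
$$\mathsf Df(t):=(\mathsf Hf)'(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(t)-f(s)}{(t-s)^2}\,ds,\qquad\mathcal E(f):=\frac1{2\pi}\iint\frac{(f(t)-f(s))^2}{(t-s)^2}\,ds\,dt.$$
The operator $\mathsf D$ is the Fourier multiplier by the modulus of the frequency, and $\mathcal E$ is its quadratic form. Equivalently, $\mathcal E(f)$ is the least Dirichlet integral over $\mathbb H$ of an extension of $f$. From the double integral, we see that $\mathcal E$ is invariant under translations and dilations, and that $\mathcal E(\max_if_i)\le\sum_i\mathcal E(f_i)$.

The variational argument in Step 2 below goes back to [8], and the use of a one-sided Lipschitz bound in Step 3 follows an idea of [8, 19]. Passing from a subharmonic function to a multiplier by an $L^2$ estimate is an idea used in [20].

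*Proof of Lemma 3.3.* Put $M_j:=\int_{I_j}\omega$. By (5), $\sum_jM_j/R_j^2\le2C_1$.

*Step 1: a majorant of small energy.* Fix $j$. If $\omega(t)>LR_j$ for some $t\in I_j$, the Lipschitz condition gives $M_j\ge LR_j^2/4$, which is impossible for large $L$. Hence $\rho(t):=\omega(t)/(10L)$ lies between $1/(10L)$ and $R_j/10$ on $I_j$.

By Vitali's covering lemma, there are finitely many disjoint intervals $[t_i-\rho_i,t_i+\rho_i]$, with $t_i\in I_j$ and $\rho_i=\rho(t_i)$, whose fivefold dilates cover $I_j$. At least half of each interval lies in $I_j$, and $\omega\ge9L\rho_i$ on it. Therefore $9L\sum_i\rho_i^2\le M_j$. On the $i$-th dilate, we have $\omega\le15L\rho_i$.

The function
$$\psi(z):=\min\Big\{1,\frac{\log_+(\Delta/|z|)}{\log\Delta}\Big\}$$
equals one for $|z|\le1$ and has Dirichlet integral $\pi/\log\Delta$ over $\mathbb H$. Its restriction to $\mathbb R$ thus satisfies $\mathcal E(\psi)\le C/\log L$ and $\|\psi\|_1\le2\Delta$. Define
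$$W(t):=\max_i\,30L\rho_i\,\psi\Big(\frac{t-t_i}{5\rho_i}\Big).$$
Then $W$ is continuous with compact support, $W\ge2\omega$ on $I_j$, and
$$\|W\|_1\le C\Delta M_j,\qquad\mathcal E(W)\le C\frac{LM_j}{\log L}=C\Delta^2M_j.$$

*Step 2: an obstacle problem.* We minimize $\mathcal J(f):=\frac12\mathcal E(f)+\Delta\int f$ over the closed convex set $\{f\in H^{1/2}(\mathbb R):f\ge W\}$. On this set, $\mathcal J$ is convex and, by Fatou's lemma, lower semicontinuous. It is coercive, because $\|f\|_2^2\le C(\|f\|_1^2+\mathcal E(f))$. A minimizer $f$ therefore exists, and $\|f\|_1\le\mathcal J(W)/\Delta\le C\Delta M_j$. Adding small multiples of non-negative test functions shows that $\mathsf Df\ge-\Delta$ in the sense of distributions.

Convolve $f$ with a smooth probability density of sufficiently small support. Since $W$ is uniformly continuous and $\omega\ge1$, we obtain a smooth function $\Omega_j\ge0$ with
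$$\Omega_j\ge\omega\text{ on }I_j,\qquad\|\Omega_j\|_1\le C\Delta M_j,\qquad\mathsf D\Omega_j\ge-\Delta.$$

*Step 3: gluing.* Fix a smooth probability density $\kappa$ supported in $[0,1]$. From $(\mathsf H\Omega_j)'\ge-\Delta$, we get
$$\mathsf H\Omega_j(t)\le\int\mathsf H\Omega_j(t+R_js)\kappa(s)\,ds+\Delta R_j\le\frac{\|\Omega_j\|_1\|\mathsf H\kappa\|_\infty}{R_j}+\Delta R_j\le C\Delta R_j.$$
Averaging over $t-R_js$ gives the corresponding lower bound. Thus $\|\mathsf H\Omega_j\|_\infty\le C\Delta R_j$.

Choose smooth functions $0\le\zeta_j\le1$, supported in $I_j^*$ and equal to one on $I_j$, with $|\zeta_j'|\le C/R_j$ and $|\zeta_j''|\le C/R_j^2$. Expanding $\zeta_j(t)-\zeta_j(s)$ to first order in the integral for $\mathsf D$, we find that
$$\big|\mathsf D(\zeta_j\Omega_j)-\zeta_j\mathsf D\Omega_j-\zeta_j'\mathsf H\Omega_j\big|\le\|\zeta_j''\|_\infty\|\Omega_j\|_1$$
on all of $\mathbb R$. Hence
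$$\mathsf D(\zeta_j\Omega_j)\ge-C\Delta\big(\mathbb 1_{I_j^*}+M_j/R_j^2\big).$$
It follows that every partial sum $\Omega^{(N)}$ of the locally finite series $\Omega:=\sum_j\zeta_j\Omega_j$ satisfies $\mathsf D\Omega^{(N)}\ge-C_4\Delta$, with an absolute constant $C_4$. In addition,
$$\Omega\ge\omega,\qquad\int\frac{\Omega(t)}{R^2+t^2}\,dt\le C\Delta.\tag{12}$$

The continuous function $C_4\Delta|y|-\mathsf P\Omega^{(N)}(z)$ is even in $y$ and harmonic off $\mathbb R$. Its upward derivative on $\mathbb R$ is $C_4\Delta+\mathsf D\Omega^{(N)}\ge0$, so it is subharmonic on $\mathbb C$. The same is true of the decreasing limit
$$v(z):=C_4\Delta|y|-\mathsf P\Omega(z).$$

*Step 4: the entire function.* By (12), there is a real $t_0$ with $|t_0|\le1/(8L)$ and $v(t_0)=-\Omega(t_0)\ge-K$. Apply (2) to $16\theta v(\cdot+t_0)$. By the mean value inequality on discs of radius $1/(8L)$, the resulting entire function $f$ satisfies $f(0)=1$ and
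$$|f(z)|\le K(1+|z|)^2e^{16C_4\theta\Delta|y|}\sup_{|z'-z|\le1/(4L)}e^{-16\theta\,\mathsf P\omega(z')}.$$
The supremum is always at most one.

Now suppose that $|y|\le a:=\omega(t)/L$. As $a\ge1/L$, each point $z'=t'+iy'$ in the supremum has $|t'-t|\le a/4$ and $|y'|\le5a/4$. On the interval $[t'-a/4,t'+a/4]$, we have $\omega\ge\omega(t)/2$. The Poisson mass of this interval, seen from $z'$, is at least $\frac2\pi\arctan\frac15>\frac18$. Therefore $\mathsf P\omega(z')\ge\omega(t)/16$, and the supremum is at most $e^{-\theta\omega(t)}$. The function
$$G(z):=f(z)\Big(\frac{\sin\theta\Delta z}{\theta\Delta z}\Big)^4$$
thus has all the required properties, with $C_2:=16C_4+4$. ∎

## References

1. Kaiser, H.: Deconvolution of distribution functions without integral transforms. arXiv:2510.25916 (2025)
2. Fan, J.: On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19 (1991)
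3. Hall, P., Lahiri, S.N.: Estimation of distributions, moments and quantiles in deconvolution problems. Ann. Statist. 36 (2008)
4. Dattner, I., Goldenshluger, A., Juditsky, A.: On deconvolution of distribution functions. Ann. Statist. 39 (2011)
5. Söhl, J., Trabs, M.: A uniform central limit theorem and efficiency for deconvolution estimators. Electron. J. Stat. 6 (2012)
6. Kaiser, H.: Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742 (2025)
7. Mynbaev, K., Martins-Filho, C., Brown, C.: Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152 (2026)
8. Beurling, A., Malliavin, P.: On Fourier transforms of measures with compact support. Acta Math. 107 (1962)
9. Koosis, P.: Harmonic estimation in certain slit regions and a theorem of Beurling and Malliavin. Acta Math. 142 (1979)
10. Koosis, P., Pedersen, H.L.: Lower bounds on the values of an entire function of exponential type at certain integers, in terms of a least superharmonic majorant. St. Petersburg Math. J. 10 (1999)
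11. Jin, L., Zhang, R.: Fractal uncertainty principle with explicit exponent. Math. Ann. 376 (2020)
12. Lissy, P.: Effective multipliers for weights whose log are Hölder continuous. Application to the cost of fast boundary controls for the 1D Schrödinger equation. arXiv:2502.04859 (2025)
13. Garnett, J.B.: Bounded Analytic Functions. Academic Press (1981)
14. Ohsawa, T., Takegoshi, K.: On the extension of $L^2$ holomorphic functions. Math. Z. 195 (1987)
15. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
16. Sjögren, P.: Weak $L^1$ characterizations of Poisson integrals, Green potentials and $H^p$ spaces. Trans. Amer. Math. Soc. 233 (1977)
17. Borwein, P., Erdélyi, T., Kós, G.: Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79 (1999)
18. Berry, M.V.: Faster than Fourier. In: Quantum Coherence and Reality. World Scientific (1994)
19. Makarov, N., Poltoratski, A.: Beurling–Malliavin theory for Toeplitz kernels. Invent. Math. 180 (2010)
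20. Cohen, A.: Fractal uncertainty in higher dimensions. Ann. of Math. 202 (2025)
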